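\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\cM}{\mathcal M}
\newcommand{\cL}{\mathcal L}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Gradient flow from random points finds\\ stealthy ground states and spherical designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stealthy hyperuniform configurations and spherical designs are commonly computed by drawing $N$ random points and minimizing a non-convex sum of squares of $D$ constraints. The success of this method has lacked a proof when $N$ is close to $D$. We regard the points as the trainable frequencies of a Fourier Features network, whose error is known to obey a heat equation at infinite width. We show that this equation stays uniformly parabolic at finite width, and deduce that the unmodified gradient flow from independent uniform points converges exponentially to an exact solution. On the torus of dimension $d\ge3$ it suffices that $N\ge C_dD\log D$, and every particle then moves by less than a wavelength. This conclusion is false for $N\le c_dD\log D$. In dimension two and on spheres, a fixed power of the logarithm suffices. These results follow from one theorem on compact homogeneous spaces, with absolute constants. The case of a fixed ratio $D/N$ remains open.
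\end{abstract}

\section{Introduction}

A basic open question about well-distributed point sets is why the simplest way of computing them works. One writes the $D$ required identities as a sum of squares, draws $N$ points at random, and runs a local descent method. The objective is not convex, yet in practice it is driven to zero even when $N$ is comparable to $D$. We prove that gradient flow succeeds once $N$ exceeds $D$ by logarithmic factors. The question comes from two fields, and our answer starts from an observation made in a third.

\textbf{Stealthy ground states.} Let $x_1,\dots,x_N$ be points of the torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$. Given a symmetric set $\Lambda\subset\mathbb Z^d\setminus\{0\}$ of $D$ wave vectors and weights $w_k=w_{-k}>0$, the \emph{collective-coordinate energy} is
\begin{equation}\label{eq:cc}
\cL=\frac12\sum_{k\in\Lambda}w_k\Big|\frac1N\sum_{j=1}^Ne^{-ik\cdot x_j}\Big|^2 .
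\end{equation}
Its zeros are called stealthy ground states, because their structure factor vanishes on $\Lambda$. Minimizing \eqref{eq:cc} from a random start is the standard way to produce disordered stealthy materials \cite{UST,BST,TZS,Sko}, which are used for instance in photonics \cite{FTS}. Simulations succeed for values of the constraint ratio $\chi\approx D/(2dN)$ up to about $1/2$.

\textbf{Spherical designs.} A design of degree $\ell$ is an equal-weight quadrature rule on $\mathbb S^d$ that is exact for polynomials of degree $\ell$. For fixed $d$, order $\ell^d$ points are necessary \cite{DGS} and sufficient \cite{BRV}; see \cite{XX} for an explicit constant on $\mathbb S^2$. These existence proofs are topological. Numerically, designs are found by minimizing the spherical analogue of \eqref{eq:cc}, often from random points \cite{SW,GP}. A stationary point with small covering radius is a design \cite{SW}, but this can only be checked after the run. The survey \cite{AZ} discusses the difficulty of guaranteeing convergence to a global minimum.

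\textbf{Fourier Features.} The function $k\mapsto\sum_je^{-ik\cdot x_j}$ is a two-layer Fourier Features network with inputs $k$, trainable frequencies $x_j$ and frozen outer weights, and \eqref{eq:cc} is its square loss. Molina, Petrache, Sahli Costabal and Courdurier \cite{MPSC} found that, at infinite width and for densely sampled data, the Fourier transform of the error of a Fourier Features network solves
\begin{equation}\label{eq:source}
\partial_t\widehat u=\sigma_a^2\operatorname{div}(\rho_{\boldsymbol w}\nabla\widehat u)-\rho_{\boldsymbol w}\widehat u ,
\end{equation}
where $\rho_{\boldsymbol w}$ is the density of the initial frequencies and $\sigma_a^2$ is the variance of the outer weights. The diffusion term comes from training the frequencies. Our proof is built on this idea. For uniform initialization the diffusion has constant coefficients, and we expand the finite system around it.

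\textbf{Related Work.} The usual Neural Tangent Kernel arguments \cite{JGH,DZPS,OS} bound the motion of each neuron by the norm of the whole residual. Here that step loses a factor $\sqrt D$ and leads to a requirement of at least $N\gtrsim D^2$. Results with nearly minimal overparameterization, such as \cite{BAM}, assume random high-dimensional data, whereas the inputs in \eqref{eq:cc} are a fixed piece of a lattice. For the closely related Stein variational flow there are convergence rates in the mean-field limit \cite{CCCF}, and finite-particle bounds at the Monte Carlo scale $N^{-1/2}$ \cite{BBG}. In our problem that scale is the size of the error before training starts. Martelli \cite{Mar} studies the stealthy configuration nearest to a random one, and reports simulations of gradient-based optimization. To our knowledge, convergence of the flow from random points was not known for any $N=D^{1+o(1)}$, either for \eqref{eq:cc} or for spherical designs.

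Several of our tools are borrowed. Diagram expansions for wide networks appear in \cite{DG}. Truncating a random tree expansion and closing with a stability estimate is a strategy from wave turbulence \cite{CG,DH}. Bounding a diagram along a spanning tree is standard in constructive field theory \cite{Riv}. The version that we need charges tree edges only their $L^2$ operator norm.

\subsection*{Main contributions}
\begin{itemize}
\item We prove that gradient flow from independent uniform points converges to an exact design on every compact normal homogeneous space, under an explicit condition on $N$ with absolute constants.
\item For the collective-coordinate energy in dimension $d\ge3$, order $D\log D$ particles suffice. This is the sharp order for reaching a ground state by displacements smaller than a wavelength.
\item For spherical designs, $\ell^d$ points suffice up to a power of $\log\ell$. This is optimal up to that power.
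\end{itemize}

\section{Problem setup}

In this section we describe a setting that contains both problems, and we derive the equation for the error.

Let $G$ be a compact Lie group with a bi-invariant metric. Let $\cM$ be a connected quotient of $G$ by a closed subgroup, with the quotient metric and the invariant probability measure $dx$. Examples are tori, spheres, projective spaces and unitary groups. An orthonormal basis of the Lie algebra $\mathfrak g$ gives vector fields $Z_a$ on $\cM$. We use the following standard facts \cite[Ch.~3]{CE}. The $Z_a$ are skew-adjoint on $L^2(\cM)$,
\[
\nabla f=\sum_a(Z_af)Z_a,\qquad \Delta=\sum_aZ_a^2,
\]
and every geodesic has the form $s\mapsto\exp(s\xi)x$ for some $\xi\in\mathfrak g$ whose norm equals the speed.

Let $\Pi$ be a $G$-invariant space of smooth real functions of mean zero, of dimension $1\le D<\infty$, with the $L^2$ inner product and norm $|\cdot|$. Define $\phi(x)\in\Pi$ by $\ip{\phi(x)}f=f(x)$ for all $f\in\Pi$. Invariance gives $|\phi(x)|^2=D$. The \emph{error} of a configuration $X=(x_1,\dots,x_N)$ is
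\[
u(X)=\frac1N\sum_{j=1}^N\phi(x_j).
\]
We call $X$ a \emph{design} if $u(X)=0$, that is, if $\sum_jf(x_j)=0$ for all $f\in\Pi$. Given a positive definite operator $W$ on $\Pi$ that commutes with $G$, we consider the loss and its gradient flow
\begin{equation}\label{eq:flow}
\cL(X)=\tfrac12\ip u{Wu},\qquad \dot x_j=-N\nabla_{x_j}\cL=-\nabla(Wu)(x_j).
\end{equation}
On the torus, if $\Pi$ has spectrum $\Lambda$ and $W$ is the multiplier $w_k$, the loss is \eqref{eq:cc}.

\subsection{Assumption: Random initialization}\label{assu}
The initial points $x_1(0),\dots,x_N(0)$ are independent with law $dx$.

\subsection{Dynamics of the error}
Let $\rho_t=\frac1N\sum_j\delta_{x_j(t)}$. For $f\in\Pi$, the flow \eqref{eq:flow} gives $\frac d{dt}\ip uf=-\int\nabla f\cdot\nabla(Wu)\,d\rho_t$. In other words,
\begin{equation}\label{eq:heat}
\partial_tu=\operatorname{Proj}_\Pi\operatorname{div}\big(\rho_t\nabla Wu\big).
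\end{equation}
This is the finite-width form of the diffusion in \eqref{eq:source}. There is no damping term because the outer weights are frozen.

Let $\Omega=\sqrt{-\Delta}$ on $\Pi$. It is invertible, and $\Omega$ and $W$ commute with each other and with the $Z_a$. If $\rho_t$ is replaced by $dx$, equation \eqref{eq:heat} becomes $\partial_tu=-Au$ with $A=\Omega^2W$. The eigenvalues of $A$ are thus the learning rates of the different modes. We write $\lambda$ for the smallest one, and set
\[
\kappa=\|A\|/\lambda,\qquad L=\|\Omega\|,\qquad D_*=L^2\tr\Omega^{-2}.
\]
Here $\kappa$ measures the frequency bias, $L$ is the largest wave number, and $D_*\ge D$ counts the constraints with extra weight on long waves.

\section{Convergence at finite width}

The coefficient $\rho_t$ in \eqref{eq:heat} is atomic and moves with the solution, so the equation could degenerate. Our main theorem shows that it does not.

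\begin{theorem}[proved in Appendix \ref{app:main}]\label{thm:main}
There are absolute constants $C_0,c_0>0$ with the following property. Put $\Gamma=1$ if $\cM=G$ is a torus, and $\Gamma=2+\log\kappa$ otherwise. Under Assumption \ref{assu}, suppose that
\begin{equation}\label{eq:N}
N\ge C_0\,\Gamma^4D_*\log(2\kappa D_*).
\end{equation}
Then, with probability at least $1-\exp(-c_0N/(\Gamma^4D_*))$, the flow \eqref{eq:flow} has these properties.
\begin{enumerate}
\item[(i)] For all $t\ge0$ and $f\in\Pi$,
\[
\tfrac12\int|\nabla f|^2dx\le\int|\nabla f|^2d\rho_t\le\tfrac32\int|\nabla f|^2dx .
\]
\item[(ii)] $\cL(X(t))\le e^{-\lambda t}\cL(X(0))$ for all $t\ge0$, and $X(t)$ converges to a design.
\item[(iii)] If $\cM=G$ is a torus, every point stays within distance $1/L$ of its initial position.
\end{enumerate}
\end{theorem}

At $t=0$, statement (i) is a familiar random sampling inequality \cite{Rud}. The difficulty is to keep it for all time. For this we must control every particle, while $\operatorname{Proj}_\Pi$ is well behaved only in $L^2$. For a ball of wave vectors with $d\ge2$, its norm on $L^\infty$ grows like a power of $L$.

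We expand the solution around the heat flow $e^{-tA}$, in powers of the sampling fluctuation. Moments of the coefficients are integrals over graphs. Every partial integral is an equivariant function on $\cM$, so its length is constant and its $L^2$ and $L^\infty$ norms coincide. This removes the loss caused by the projection. We do not prove that the series converges. Instead we truncate it at a high order, where its error is small enough to survive a polynomial loss in the stability of the flow.

\section{Stealthy ground states and spherical designs}

\begin{corollary}[proved in Appendix \ref{app:cor}]\label{cor:torus}
Let $d\ge2$, let $L\ge2$ be an integer, let $\Lambda=\{k\in\mathbb Z^d:0<|k|\le L\}$, and put $\omega=\max w_k/\min w_k$. Suppose that
\[
N\ge C_dL^d\log(\omega L)\quad\text{if }d\ge3,\qquad N\ge C_2L^2\log L\,\log(\omega L)\quad\text{if }d=2 .
\]
Then, with probability at least $1-L^{-10}$, the gradient flow of \eqref{eq:cc} from independent uniform points converges exponentially to a stealthy ground state, and no particle moves by more than $1/L$.
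\end{corollary}

For equal weights and $d\ge3$, this covers all system sizes up to $N=\exp(c_d/\chi)$.

\begin{corollary}[proved in Appendix \ref{app:cor}]\label{cor:sphere}
Let $d,\ell\ge2$, let $\Pi$ be spanned by the spherical harmonics of degrees $1,\dots,\ell$ on $\mathbb S^d$, and take the usual objective $W=I$. Suppose that
\[
N\ge C_d\,\ell^d\log^5\ell\quad\text{if }d\ge3,\qquad N\ge C_2\,\ell^2\log^6\ell\quad\text{if }d=2 .
\]
Then, with probability at least $1-\ell^{-10}$, the gradient flow from independent uniform points converges exponentially to a spherical design of degree $\ell$. For $W=(-\Delta)^{-1}$ the exponents $5$ and $6$ can be replaced by $1$ and $2$.
\end{corollary}

\subsection{Qualitative analysis of the threshold}

\subsubsection{The role of the weights}
In the heat flow on the torus, the mode $k$ is removed at rate $w_k|k|^2$. The weights therefore decide the order in which the modes are learned and the total training time. They affect the required number of particles only through $\log\omega$. The reason is that $\int_0^\infty\mu e^{-\mu t}dt=1$ for every rate $\mu$, so a slow mode causes the same total displacement as a fast one. In particular, weights that are polynomially small near the edge of the band cost only a constant factor.

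\subsubsection{The role of the dimension}
The constants in Theorem \ref{thm:main} do not depend on the dimension. For a ball of wave vectors, $D_*\asymp D$ if $d\ge3$ and $D_*\asymp D\log D$ if $d=2$. For $d=1$ we have $D_*\asymp D^2$, and the theorem is far from linear. If all wave vectors have comparable length, then $D_*\asymp D$ in every dimension. This gives a memorization result for networks that requires no randomness in the inputs.

\begin{corollary}[proved in Appendix \ref{app:cor}]\label{cor:labels}
Let $k_1,\dots,k_n\in\mathbb Z^d\setminus\{0\}$ have lengths within a factor $2$ of each other, with $k_i\ne\pm k_l$ for $i\ne l$. Give them independent standard complex Gaussian labels. Train only the frequencies of the network $k\mapsto N^{-1/2}\sum_je^{-ik\cdot x_j}$, by gradient flow on the square loss, from an independent uniform initialization. If $N\ge Cn\log(2n)$, the loss tends to zero with probability at least $1-e^{-cN/n}$. The constants $C,c$ are absolute.
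\end{corollary}

\subsubsection{The role of the logarithm}
For $d\ge3$ and $\omega$ polynomial in $L$, Corollary \ref{cor:torus} is sharp up to the constant.

\begin{proposition}[proved in Appendix \ref{app:cor}]\label{prop:lower}
Let $d\ge2$, let $\Lambda$ be as in Corollary \ref{cor:torus}, and let $N\le c_dL^d\log L$. With probability tending to one as $L\to\infty$, every stealthy ground state has a point at distance more than $1/L$ from all the initial points.
\end{proposition}

The proposition does not say that the flow fails below this threshold. It says that any successful run must move some particles farther.

\section{Conclusions and future work}

Reading a point configuration as the frequency layer of a Fourier Features network turns design optimization into a heat equation with a random moving coefficient. We showed that this equation stays uniformly parabolic when the number of points exceeds the number of constraints by logarithmic factors. Plain gradient flow from a random start therefore finds exact stealthy ground states and spherical designs of nearly optimal size.

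We have not treated a fixed $\chi>0$ as $N\to\infty$, and our constants do not reach the values of $\chi$ used in simulations. By Proposition \ref{prop:lower}, that regime requires understanding how the flow fills the rare large holes of the initial sample. Other natural problems are to remove the factor $\Gamma^4$ on spheres, and to extend the analysis to the conjugate gradient and quasi-Newton methods used in practice.

\appendix

\section{Proof of the convergence theorem}\label{app:main}

In this appendix, $C$ denotes absolute constants. Multiplying the metric or $W$ by a constant only rescales time, so we assume $L=\|\Omega\|=1$ and $\|A\|=1$. Then $\lambda=1/\kappa$ and
\begin{equation}\label{eq:traces}
1\le D\le\tr\Omega^{-1}\le\tr\Omega^{-2}=D_* .
\end{equation}
The operators $R_a=Z_a\Omega^{-1}$ are skew-symmetric, and for $f\in\Pi$,
\begin{equation}\label{eq:contr}
\sum_a|R_af|^2=|f|^2,\qquad\sum_a|Z_af|^2\le|f|^2 .
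\end{equation}
We write $|\cdot|$ for the Euclidean norm of any tensor. We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and Hilbert--Schmidt norms.

\subsection{Expansion around the heat flow}

To a configuration we associate $\phi_j=\phi(x_j)$ and $y=\Omega Wu=A\Omega^{-1}\frac1N\sum_j\phi_j$, and we set
\begin{equation}\label{eq:defs}
v_{j,a}=-\ip{\phi_j}{R_ay},\qquad H_{j,ab}=\ip{\phi_j}{Z_aR_by},\qquad K=\frac1N\sum_{j,a}R_a\phi_j\otimes R_a\phi_j .
\end{equation}
Thus $v_{j,a}=-(Z_aWu)(x_j)$ and $H_{j,ab}=(Z_aZ_bWu)(x_j)$. The symmetric operator $K$ is the normalized tangent kernel. Since $\ip{K\Omega f}{\Omega f}=\int|\nabla f|^2d\rho_t$, statement (i) of the theorem says that $\|K-I\|\le\frac12$. The flow is $\dot x_j=\sum_av_{j,a}Z_a(x_j)$, and it implies
\begin{equation}\label{eq:poly}
\dot\phi_j=-\sum_av_{j,a}Z_a\phi_j,\qquad\dot y=-AKy .
\end{equation}
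The second equation follows by averaging the first over $j$ and applying $A\Omega^{-1}$.

From now on $x_j$ denotes the initial point $x_j(0)$. Write $K=I+E$. Both $y(0)$ and $K(0)-I$ have mean zero, and we count them as quantities of order one. Let $P(t)=Ae^{-tA}$, which we call the propagator. Set
\[
\phi_j^{(0)}=\phi(x_j),\qquad y^{(0)}=0,\quad v_j^{(0)}=0,\quad E^{(0)}=0,\qquad y^{(1)}(t)=P(t)\Omega^{-1}u(0).
\]
For $m\ge1$ define, in the order written,
\begin{equation}\label{eq:rec}
\begin{aligned}
y^{(m)}(t)&=-\sum_{i+l=m}\int_0^tP(t-s)E^{(i)}(s)y^{(l)}(s)\,ds\qquad(m\ge2),\\
v^{(m)}_{j,a}&=-\sum_{i+l=m}\ip{\phi_j^{(i)}}{R_ay^{(l)}},\qquad
H^{(m)}_{j,ab}=\sum_{i+l=m}\ip{\phi_j^{(i)}}{Z_aR_by^{(l)}},\\
\phi_j^{(m)}(t)&=-\sum_{i+l=m}\sum_a\int_0^tv_{j,a}^{(i)}(s)Z_a\phi_j^{(l)}(s)\,ds,\\
E^{(m)}&=\mathbf 1_{m=1}\big(K(0)-I\big)+\sum_{i+l=m}\frac1N\sum_{j,a}R_a\phi_j^{(i)}\otimes R_a\phi_j^{(l)} .
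\end{aligned}
\end{equation}
The \emph{observables of order $m\ge1$} are the following random functions of $t$, for $1\le j\le N$:
\begin{equation}\label{eq:obs}
(1+t)|y^{(m)}|,\qquad\|E^{(m)}\|,\qquad D_*^{-1/2}|\phi_j^{(m)}|,\qquad(1+t)|H_j^{(m)}|,\qquad\Big|\int_0^tv_j^{(m)}ds\Big| .
\end{equation}

\subsection{Integrals over graphs}

\begin{definition}
A \emph{monomial} with $n$ slots maps $f_1,\dots,f_n\in\Pi$ to a function
\[
x\mapsto\sum_{\text{indices}}\ \prod_{i=1}^n(S_if_i)(x).
\]
Here each $S_i$ is a possibly empty product of operators $Z_a$ and $R_a$, and every index occurs exactly twice, in two different slots.

A \emph{graph integral} is specified by a finite connected multigraph, with loops allowed, and the following data. Each vertex carries a monomial whose slots are the incident half-edges. Each edge $e$ carries an operator $B_e$ on the complexification of $\Pi$ that commutes with $G$. Let $(f_i)$ be a real orthonormal basis of $\Pi$. The value of the graph integral is obtained by inserting $\sum_iB_ef_i\otimes f_i$ in the two slots of each edge $e$, integrating each monomial over $\cM$, and multiplying over the vertices.
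\end{definition}

Note that the pointwise product of monomials with disjoint sets of slots is a monomial.

\begin{lemma}\label{lem:graph}
For every spanning tree $\mathcal T$, the modulus of a graph integral is at most
\[
\prod_{e\in\mathcal T}\|B_e\|\prod_{e\notin\mathcal T}\|B_e\|_1 .
\]
\end{lemma}

\begin{proof}
The group $G$ acts by real orthogonal matrices on $\Pi$ and, through the adjoint action, on $\mathfrak g$. Call a \emph{field} a map $F$ from $\cM$ to a complexified tensor product of copies of $\Pi$ and $\mathfrak g$ such that $F(gx)=gF(x)$. By transitivity $|F(x)|$ is constant, so it equals the $L^2$ norm of $F$. We call it the norm of the field. Two operations produce new fields.

(a) We may apply, in the variable $x$, the projection onto $\Pi$, an operator $B_e$, one of the maps $f\mapsto(Z_af)_a$ and $f\mapsto(R_af)_a$, or the transpose of one of these. These maps intertwine the actions of $G$. The norm is multiplied by at most the $L^2$ operator norm, which by \eqref{eq:contr} is at most one except in the case of $B_e$.

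(b) We may take the pointwise tensor product of several fields and contract pairs of indices that belong to different factors. The norm of the result is at most the product of the norms. This follows from the Cauchy--Schwarz inequality, by adding one factor at a time.

For $e\notin\mathcal T$, the polar decomposition gives $B_e=B'(B'')^{\mathsf T}$, where $B'$ and $B''$ commute with $G$ and $\|B'\|_2\|B''\|_2=\|B_e\|_1$. Then $\sum_iB_ef_i\otimes f_i=\sum_iB'f_i\otimes B''f_i$. We place the fields $(B'f_i)_i$ and $(B''f_i)_i$ in the two slots of $e$. Their norms are $\|B'\|_2$ and $\|B''\|_2$, and they share an index $i$ that remains to be contracted.

Now root $\mathcal T$ and eliminate the vertices, children before parents. When a vertex is reached, every slot other than the one leading to its parent holds a field with components in $\Pi$. Apply the operators $S_i$ to these fields, multiply them, and contract every index whose two occurrences are both present. The two occurrences lie in different factors. For indices of the monomial this holds by definition. For the index of an edge outside $\mathcal T$, two occurrences in one factor would have been contracted at an earlier vertex.

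Call the resulting field $F$. If $f$ occupies the parent slot, with operator $S$, the integral at this vertex is $\int(Sf)\cdot F\,dx$, with the indices of $S$ contracted. This is the pairing of $f$ with the field $S^{\mathsf T}\operatorname{Proj}_\Pi F$. Apply to that field the operator of the parent edge, or its transpose, and place the result in the corresponding slot of the parent. By (a) and (b), its norm is at most $\|B_e\|$ times the product of the norms of the incoming fields, where $e$ is the parent edge. At the root all indices are contracted, and we obtain the stated bound.
\end{proof}

\subsection{Moments of the coefficients}

\begin{lemma}\label{lem:mom}
Let $Y$ be an observable of order $m$, and let $q\ge2$ be even with $4qmD_*\le N$. For every $t\ge0$,
\[
\mathbb E\,Y(t)^q\le D_*\Big(\frac{C\,\Gamma^4qmD_*}N\Big)^{qm/2}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: trees.} Unfolding \eqref{eq:rec} writes each coefficient as a sum of \emph{terms}, each of which is an integral over time variables. By skew-symmetry,
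\[
\ip{\phi_j^{(m)}}f=-\sum_{i+i'+l=m}\sum_a\int_0^t\ip{\phi_j^{(i)}}{R_ay^{(i')}}\ip{\phi_j^{(l)}}{Z_af}\,ds .
\]
By induction, the integrand of each term of $\ip{\phi_j^{(m)}}f$ is, up to sign, a monomial evaluated at $x_j$. One slot holds $f$, and the others hold coefficients $y^{(i')}$ whose orders add up to $m$.

Each term therefore has the shape of a rooted tree. An occurrence of some $y^{(l)}$ is an edge carrying a propagator $P(\tau)$, with $\tau\ge0$. At its lower end is a vertex, which is an average $\frac1N\sum_j$ with its own particle index. There are three kinds of vertices.
\begin{itemize}
\item A \emph{source} comes from $y^{(1)}$. It has one slot and summand $f(x_j)$. Its edge carries an additional factor $\Omega^{-1}$.
\item A \emph{fluctuation} comes from $K(0)-I$. It has two slots and summand
\[
\sum_a(R_af)(x_j)(R_ah)(x_j)-\int\sum_a(R_af)(R_ah)\,dx .
\]
\item A \emph{branching} comes from the last sum in $E^{(i)}$. Its summand is, up to sign, a monomial at $x_j$. Inside a term of $y^{(m)}$ it has at least two children.
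\end{itemize}
Sources and fluctuations have mean-zero summands, and we call them \emph{centered}. A term of order $m$ has exactly $m$ centered vertices. A term of $y^{(m)}$ has fewer branchings than sources, hence at most $2m-1$ vertices, and it has one propagator for each vertex. A term of any other coefficient consists of a root to which terms of $y$ of total order at most $m$ are attached. So every term of order $m$ has at most $2m$ vertices, counting the root, and at most $2m$ propagators.

The substitutions that produce a term form a plane tree with $O(m)$ nodes, labelled from a fixed finite set. Indeed, each substitution for $y$, $v$ or $\phi$, and each one for $E$ other than at the root, can be charged to a propagator, with a bounded number of charges to each. Hence a coefficient of order $m$ has at most $C^m$ terms.

\emph{Step 2: time integrals.} For a function $p\ge0$ on $[0,\infty)$ let
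\[
[p]=\max\Big\{\int_0^\infty p\,dt,\ \sup_t\,(1+t)p(t)\Big\}.
\]
Since $1+t\le(1+s)+(1+t-s)$, we have $[p*p']\le2[p][p']$. In a term with $n'$ propagators, replace each propagator by a scalar function $p_e\ge0$ with $[p_e]\le\Gamma$, and replace all other factors by $1$. By induction along \eqref{eq:rec}, the resulting function $F(t)$ satisfies
\begin{equation}\label{eq:time}
[F]\le(2\Gamma)^{n'}\ \text{ for terms of }y,v,H,\qquad\sup_tF\le(2\Gamma)^{n'}\ \text{ for terms of }\phi,E .
\end{equation}
We use two choices of $p_e$. If $p(t)=\mu e^{-\mu t}$ with $0<\mu\le1$, then $[p]=1$. If $p(t)=\|P(t)\|$, then $p(t)\le1/(1+t)$ for all $t$, and $p(t)=\kappa^{-1}e^{-t/\kappa}$ for $t\ge\kappa$. Hence $[p]\le2+\log\kappa$.

\emph{Step 3: the $q$-th power.} For the first two observables in \eqref{eq:obs} we use
\[
|y^{(m)}|^q\le\int y^{(m)}(x)^qdx,\qquad\|E^{(m)}\|^q\le\tr(E^{(m)})^q .
\]
For the other three, exchangeability lets us average the $q$-th power over $j$ without changing its expectation. Expanding the power gives at most $C^{qm}$ connected diagrams. For $E$, the roots of the $q$ terms are joined in a cycle. In the other cases they are merged into one vertex, which carries $q/2$ loops in the case of $\phi$. All added edges carry the identity.

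Each diagram has $n\le2qm$ vertices, of which $qm$ are centered, and at most $2qm$ propagators. Its number $\beta$ of independent cycles is $1$ for $E$, $q/2$ for $\phi$, and $0$ otherwise. It remains nonempty and connected when the sources are deleted.

\emph{Step 4: the expectation.} Group the assignments of particle indices according to the partition of the vertices into blocks with equal index. In the case of $y$, the root is integrated against $dx$ and always forms its own block. A partition with $n-s$ blocks has total weight at most $N^{-s}$. The expectation vanishes if a centered vertex is alone in its block. A block with $b\ge2$ elements contributes $b-1\ge b/2$ to $s$, so we may assume $s\ge qm/2$.

Fix such a partition. Split each fluctuation into its two parts, and regard the part integrated against $dx$ as a separate vertex. Merge the remaining vertices that share a particle index. For fixed times, the expectation is then a signed sum of at most $2^{qm}$ graph integrals. Each has at least $n-s$ vertices, and thus at most $\beta+s$ independent cycles. We claim that each of them, integrated over the times and multiplied by the power of $1+t$ coming from \eqref{eq:obs}, has modulus at most
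\begin{equation}\label{eq:claim}
(2\Gamma)^{2qm}D_*^{\beta+s}.
\end{equation}

Call a merged vertex \emph{pure} if it consists only of sources. If a pure vertex has a single source, the integral vanishes because the functions in $\Pi$ have mean zero. Otherwise, select two edges at each pure vertex. Their other ends are not pure. By Step 3, the vertices that are not pure have a spanning tree $\mathcal T_0$ that uses no source edge. Adding either selected edge at each pure vertex extends $\mathcal T_0$ to a spanning tree of the whole graph.

\emph{General $\cM$.} At each pure vertex, replace the factors $\Omega^{-1}$ on the selected edges by $\Omega^{-1+\zeta}$ and $\Omega^{-1-\zeta}$, with a separate complex variable $\zeta$ for each such vertex. The graph integral is analytic and bounded on the strips $|\operatorname{Re}\zeta|\le1$. By the three-lines theorem, applied in each variable in turn, it suffices to bound it when every $\operatorname{Re}\zeta$ is $\pm1$. In that case one of the two factors is unitary and the other has trace norm $D_*$. Add the edges with unitary factors to $\mathcal T_0$. Lemma \ref{lem:graph} and \eqref{eq:traces} give the bound $D_*^{\beta+s}\prod_e\|P(\tau_e)\|$. Then \eqref{eq:time}, with $p_e=\|P\|$, proves \eqref{eq:claim} for $\Gamma=2+\log\kappa$.

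\emph{The torus.} Expand every edge in characters, with wave vector $k_e$ in the spectrum $\Lambda$ of $\Pi$. By our normalization $|k_e|\le1$. Each contraction in a monomial gives an inner product of two vectors of length at most one. Each propagator becomes a scalar $\mu e^{-\mu\tau}$, with $\mu\in(0,1]$ depending on $k_e$. So for each assignment of wave vectors, \eqref{eq:time} applies with $\Gamma=1$.

It remains to sum the product of the source weights $|k_e|^{-1}$ over the assignments. The integral at each vertex forces the signed sum of the incident wave vectors to vanish. Consequently the wave vectors outside any spanning tree determine all the others. At each pure vertex we use
\[
|k_e|^{-1}|k_{e'}|^{-1}\le\tfrac12|k_e|^{-2}+\tfrac12|k_{e'}|^{-2}
\]
for the selected edges, and in each of the two terms we add the unweighted edge to $\mathcal T_0$. By \eqref{eq:traces}, each edge outside the tree then contributes at most $D_*$. This proves \eqref{eq:claim} with $\Gamma=1$.

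\emph{Step 5: summation.} There are at most $2^nn^s$ partitions with $n-s$ blocks. Indeed, a partition is determined by the $s$ elements that are not first in their block, together with the first element of the block of each. Since $nD_*/N\le2qmD_*/N\le\frac12$,
\[
\sum_{s\ge qm/2}2^n\Big(\frac{nD_*}N\Big)^s\le2\cdot4^{qm}\Big(\frac{2qmD_*}N\Big)^{qm/2}.
\]
We multiply by $C^{qm}(2\Gamma)^{2qm}D_*^\beta$. For $\phi$, the factor $D_*^{\beta}$ cancels the normalization in \eqref{eq:obs}. In the other cases it is at most $D_*$.
\end{proof}

\subsection{From the expansion to the flow}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For a small absolute constant $\delta$, fixed in Step 1, set
\[
M=\Big\lfloor\frac{\delta N}{\Gamma^4D_*}\Big\rfloor,\qquad T=e^M,\qquad\varepsilon=e^{-10},\qquad\eta=\varepsilon^M .
\]
We write $O^*(a)$ for a quantity of norm at most $(\kappa N)^Ca$, where $C$ does not depend on $\delta$ or $C_0$. Note that $M$, $D$, $D_*$ and $\|\Omega^{-1}\|$ are all at most $N$. Since $\Gamma\le2\kappa$, the definition of $M$ and \eqref{eq:N} give
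\[
\log(\kappa N)\le\log\frac{M+1}\delta+5\log(2\kappa D_*),\qquad M+1\ge\delta C_0\log(2\kappa D_*).
\]
Taking $C_0$ large in terms of $\delta$, we may thus assume that $M$ is large and that each of the finitely many factors $(\kappa N)^C$ below is at most $e^{M/2}$.

The map $\phi$ is $\sqrt D$-Lipschitz. By \eqref{eq:contr}, the quantities $y,v_j,H_j,K$ are therefore $O^*(1)$-Lipschitz functions on the Riemannian product $\cM^N$.

\emph{Step 1: uniform bounds on the observables.} For $1\le m\le M$, let $q$ be the least even integer with $qm\ge M$, so that $qm\le3M$. If $\delta$ is small enough, Lemma \ref{lem:mom} and Markov's inequality give, for every observable $Y$ of order $m$,
\[
\mathbb P\big(Y(t)\ge\varepsilon^m/2\big)\le D_*\big(C\delta\varepsilon^{-2}\big)^{qm/2}\le D_*e^{-3M}.
\]
Take a union bound over the observables of order at most $M$, and over a grid in $[0,T]$ that contains $0$ and has spacing $(\kappa N)^{-C}$. Outside an event of probability $O^*(Te^{-3M})\le e^{-M}$, every observable of order $m\le M$ is less than $\varepsilon^m/2$ on the grid. We work on this event, and claim that
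\begin{equation}\label{eq:good}
Y(t)<\varepsilon^m\quad\text{for all }t\in[0,T]\text{ and all observables }Y\text{ of order }m\le M .
\end{equation}
Otherwise there is a first time $t_*$ at which equality holds for one of them. Up to time $t_*$, the recursion \eqref{eq:rec} and the identity $\dot y^{(m)}=-Ay^{(m)}-A\sum_{i+l=m}E^{(i)}y^{(l)}$ show that $v_j^{(m)}$, $\dot\phi_j^{(m)}$ and $(1+t)\dot y^{(m)}$ are $O^*(\varepsilon^m)$. Hence each observable of order $m$ is $O^*(\varepsilon^m)$-Lipschitz on $[0,t_*]$. For a suitable exponent in the grid spacing, this contradicts the bound at the preceding grid point.

\emph{Step 2: an approximate trajectory.} Let $\bar\phi_j,\bar y,\bar v_j,\bar H_j,\bar E$ be the sums of the coefficients of order at most $M$. By \eqref{eq:good}, on $[0,T]$,
\begin{equation}\label{eq:bars}
(1+t)|\bar y|,\quad(1+t)|\bar H_j|,\quad\|\bar E\|,\quad\Big|\int_0^t\bar v_j\,ds\Big|\quad\text{are at most }2\varepsilon .
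\end{equation}
In a product of two such sums, the terms of total order greater than $M$ add up to $O^*(\eta)$. Therefore $\bar v_j$, $\bar H_j$ and $I+\bar E$ agree, up to $O^*(\eta)$, with the expressions \eqref{eq:defs} evaluated at $\bar\phi_j$ and $\bar y$. For the same reason,
\begin{equation}\label{eq:approx}
\dot{\bar\phi}_j=-\sum_a\bar v_{j,a}Z_a\bar\phi_j+O^*(\eta),\qquad\dot{\bar y}=-A(I+\bar E)\bar y+O^*(\eta).
\end{equation}
Averaging the first equation, as we did for \eqref{eq:poly}, shows that the derivative of $A\Omega^{-1}\frac1N\sum_j\bar\phi_j$ is also $-A(I+\bar E)\bar y+O^*(\eta)$. This quantity equals $\bar y$ at $t=0$. Thus
\[
\bar y=A\Omega^{-1}\frac1N\sum_j\bar\phi_j+O^*(T\eta).
\]

Define a curve $\bar X$ in $\cM^N$ by $\dot{\bar x}_j=\sum_a\bar v_{j,a}Z_a(\bar x_j)$ and $\bar x_j(0)=x_j$. Then $\phi(\bar x_j)$ solves the first equation in \eqref{eq:approx} with no error. That equation is linear with a skew-symmetric matrix, so $\phi(\bar x_j)=\bar\phi_j+O^*(T\eta)$. It follows that, on $[0,T]$,
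\begin{equation}\label{eq:match}
\big(y,v_j,H_j,K\big)(\bar X)=\big(\bar y,\bar v_j,\bar H_j,I+\bar E\big)+O^*(T\eta).
\end{equation}
In particular, $\dot{\bar X}=-N\nabla\cL(\bar X)+O^*(T\eta)$.

\emph{Step 3: stability.} A unit-speed geodesic of $\cM^N$ moves its $j$-th point by $\exp(s\xi_j)$, where $\sum_j|\xi_j|^2=1$. Along it,
\[
(N\cL)''=N\ip{u'}{Wu'}+\sum_{j,a,b}\xi_{j,a}\xi_{j,b}H_{j,ab}\ge-\max_j|H_j| .
\]
Let $r(t)$ be the distance between the true solution $X(t)$ and $\bar X(t)$. Suppose that $t\le T$ and $r(t)\le e^{-3M}$. By \eqref{eq:bars} and \eqref{eq:match}, on a minimizing geodesic between these two configurations,
\[
\max_j|H_j|\le\frac{2\varepsilon}{1+t}+O^*(T\eta+e^{-3M})\le\frac1{1+t}.
\]
The first variation formula then bounds the upper right derivative of $r$ by $r/(1+t)+O^*(T\eta)$. Since $r(0)=0$, integration gives $r=O^*(T^3\eta)\le e^{-6M}$ for as long as $r\le e^{-3M}$. By continuity, $r\le e^{-6M}$ on all of $[0,T]$. Consequently,
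\begin{equation}\label{eq:atT}
\|K(X(t))-I\|\le\tfrac14\quad(0\le t\le T),\qquad|y(X(T))|\le1/T .
\end{equation}
On a torus, $\bar x_j(t)=x_j+\int_0^t\bar v_j\,ds$. So no point of $X$ has moved by more than $\frac12$ up to time $T$.

\emph{Step 4: convergence.} We have $2\cL=\ip y{A^{-1}y}$, so $|y|^2\le2\cL\le\kappa|y|^2$. Whenever $\|K-I\|\le\frac12$, equation \eqref{eq:poly} gives
\begin{equation}\label{eq:PL}
\frac{d\cL}{dt}=-\ip y{Ky}\le-\tfrac12|y|^2\le-\cL/\kappa .
\end{equation}
As long as this condition persists after time $T$, we get $|y(t)|\le\sqrt\kappa\,T^{-1}e^{-(t-T)/(2\kappa)}$. Each point has speed at most $\sqrt D\,|y|$, so the length of this part of the trajectory is $O^*(1/T)$. Over that length $K$ changes by $O^*(1/T)<\frac14$. By \eqref{eq:atT} and continuity, $\|K-I\|\le\frac12$ for all time, which is (i).

Now \eqref{eq:PL} holds for all $t\ge0$ and gives the decay in (ii). The trajectory has finite length, so it converges, and its limit has zero loss. The motion after time $T$ is less than $\frac12$, which proves (iii). Finally, the failure probability $e^{-M}$ is at most $\exp(-c_0N/(\Gamma^4D_*))$ with $c_0=\delta/2$.
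\end{proof}

\section{Proofs for tori and spheres}\label{app:cor}

\begin{proof}[Proof of Corollary \ref{cor:torus}]
Here $\Gamma=1$, $\kappa\le\omega L^2$ and $D_*=L^2\sum_{0<|k|\le L}|k|^{-2}$. The last quantity is $O_d(L^d)$ for $d\ge3$ and $O(L^2\log L)$ for $d=2$. Theorem \ref{thm:main} gives the result when $C_d$ is large.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sphere}]
Take $G=SO(d+1)$. The harmonics of degree $i$ have eigenvalue $i(i+d-1)$ for $-\Delta$ and multiplicity $O_d(i^{d-1})$. Hence $D_*=O_d(\ell^d)$ for $d\ge3$, and $D_*=O(\ell^2\log\ell)$ for $d=2$. For $W=I$ we have $\kappa\le\ell^2$, so $\Gamma=O(\log\ell)$. For $W=(-\Delta)^{-1}$ we have $\kappa=1$ and $\Gamma=2$. Now apply Theorem \ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:labels}]
Take $\Lambda=\{\pm k_1,\dots,\pm k_n\}$ and $W=I$, so that $\kappa\le4$ and $D_*\le8n$. Up to a rescaling of time, training is the flow \eqref{eq:flow} with $u$ replaced by
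\[
\frac1N\sum_j\phi(x_j)-N^{-1/2}\gamma,
\]
where $\gamma$ is an independent standard Gaussian vector in $\Pi$. Equations \eqref{eq:poly} and \eqref{eq:rec} are unchanged.

In the proof of Lemma \ref{lem:mom}, split each source into its particle part and its label part, at the cost of a factor $2^{qm}$. By Wick's formula the label parts are matched in pairs. Each pair contributes
\[
N^{-1}\mathbb E\,\gamma\otimes\gamma=N^{-1}\int\phi(x)\otimes\phi(x)\,dx,
\]
which is the contribution of a block of two sources. The sum over partitions already includes such blocks, so the lemma still holds.

In the rest of the proof, $y(X)$ acquires an additive constant. On the event \eqref{eq:good} we have $|y(0)|\le1$, so this constant is $O^*(1)$, and every later step applies as written.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
We first show that ground states have bounded holes. This fact is known \cite{GL}, and we include a short proof for the torus. Let $n=\lceil L/(4\sqrt d)\rceil$. Let $J$ be the product, over the $d$ coordinates, of the Jackson kernels $(\sin(ns/2)/\sin(s/2))^4$, normalized so that $\int J\,dx=1$. Then $J\ge0$, and its spectrum lies in $\{|k|\le L/2\}$.

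Put $\psi(x)=\sum_{a=1}^d(1-\cos x^a)$, where the $x^a$ are the coordinates of $x$. The second moment of the Jackson kernel is $O(n^{-2})$, so $\int J\psi\,dx<bL^{-2}$ for some $b=b(d)$. The function $f=(bL^{-2}-\psi)J$ has spectrum in $\{|k|\le L\}$ and positive mean. It is nonpositive outside a ball of radius $b'/L$ about the origin, where $b'=b'(d)$. A ground state $(z_j)$ satisfies
\[
\frac1N\sum_jf(z_j-x)=\int f>0\qquad\text{for every }x\in\mathbb T^d .
\]
It therefore has a point within distance $b'/L$ of every $x$.

For large $L$ the torus contains at least $c'L^d$ disjoint balls of radius $(b'+2)/L$, with $c'=c'(d)>0$. Each has measure $p=O_d(L^{-d})$. If $c_d$ is small, each ball contains no initial point with probability $(1-p)^N\ge1/L$. These events are pairwise negatively correlated, because $(1-2p)^N\le(1-p)^{2N}$. The number of empty balls thus has mean at least $c'L^{d-1}$ and variance at most its mean. By Chebyshev's inequality, some ball is empty with probability tending to one. Every ground state has a point within $b'/L$ of its center, and that point is at distance more than $1/L$ from all the initial points.
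\end{proof}

\end{document}
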